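\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A short proof of clustering in topological opinion dynamics with one neighbor or few agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clustering with one neighbor or few agents}
\institute{}
\maketitle

\begin{abstract}
This note concerns the continuous-time opinion dynamics in which each of $n$ agents is attracted by her $k$ nearest peers. Ceragioli, Frasca and Rossi showed that scalar opinions converge to clusters if $k=1$, and to a consensus if $n\le 2k+1$. We give a short, self-contained proof that applies to every Carath\'eodory solution and never follows the interaction graph through time. For $k=1$, one telescoping sum shows that the total of the nearest-neighbor distances decreases at least as fast as any agent moves. The method also gives clustering for scalar opinions when $n=2k+2$, and for vector opinions when $k=1$.
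\end{abstract}

\section{Introduction}

Models of opinion dynamics often explain disagreement by letting the opinions decide who listens to whom. In bounded confidence models~\cite{Krause}, an agent listens to everybody within a given distance. An agent with limited attention may instead listen to a given number $k$ of peers, those whose opinions are closest to hers. Such interactions are called {\em topological}, as in the study of animal groups~\cite{Ballerini}. They are hard to analyze because they need not be reciprocal and because each of them depends on the whole population.

The continuous-time model with $n$ agents and scalar opinions appeared in~\cite{Aydogdu}. Ceragioli, Frasca and Rossi~\cite[Propositions~3 and~4]{CFR} established its convergence to a consensus when $n\le 2k+1$, and to clusters when $k=1$. Their proof for $k=1$ takes several steps. It shows that the order of the opinions is preserved, relabels the agents, describes the components of the interaction graph, and shows that components cannot merge. It then argues that the graph is eventually constant and invokes a consensus theorem for fixed directed graphs.

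Our contribution is to replace all these steps by one computation at a fixed time. Let $k=1$, and let $W$ be the sum of the distances from the agents to their nearest neighbors. Start from an agent $i$ who moves to the right, and pass from neighbor to neighbor until meeting one who does not. Along this path the derivatives of the distances telescope, and we obtain
\[
|\dot x_i|\le-\dot W .
\]
Hence all trajectories have finite length, and clustering follows. The same inequality gives an explicit exponential rate. It holds along every Carath\'eodory solution, so the uniqueness assumed in~\cite{CFR} is not needed. For small groups, the argument in~\cite{CFR} is already short. We keep its idea, which is to differentiate the diameter (see also~\cite{RF} in discrete time), but we free it from order preservation and observe that it gives clustering for $n=2k+2$ as well.

The closest later work is by Ceragioli, Frasca, Piccoli and Rossi~\cite{CFPR}, who prove clustering of Carath\'eodory solutions for $k=1$, with vector opinions and nonlinear gains. They construct a Lyapunov function and show that each component of the interaction graph has a cycle of length two. We recover their convergence result by a variant of our computation. The evolution of the graph along Carath\'eodory solutions is studied in~\cite{FR}. In discrete time, Etesami~\cite{Etesami} analyzes nearest-neighbor dynamics through the sorted list of nearest-neighbor distances. Thus, building Lyapunov functions from these distances is not a new idea; summing the distances from pursuers to their targets is also familiar from cyclic pursuit~\cite{Richardson}. What we add is that the decrease of the plain sum dominates each individual speed, so that no further argument is needed to get convergence to a point.

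Section~\ref{sect:model} recalls the model, Section~\ref{sect:analysis} contains the proofs, and Section~\ref{sect:conclusion} comments on their scope.

\section{Mathematical model}\label{sect:model}

Fix integers $1\le k<n$. Each agent $i\in V=\{1,\dots,n\}$ holds an opinion $x_i\in\real$. Her neighborhood $N_i$ consists of the $k$ agents $j\ne i$ with the smallest values of $|x_j-x_i|$, ties being resolved in favor of lower indices. The dynamics is
\begin{equation}\label{eq:model}
\dot x_i=\sum_{j\in N_i}(x_j-x_i),\qquad i\in V.
\end{equation}
By a {\em solution} we mean a Carath\'eodory solution on $[0,\infty)$: a locally absolutely continuous function that satisfies the equation at almost every time. The semi-classical solutions considered in~\cite{CFR} are piecewise smooth and satisfy~\eqref{eq:model} with right derivatives, so they are a special case. Our statements hold for every solution; we do not discuss existence, which is assumed in~\cite{CFR} and proved for $k=1$ in~\cite{CFPR}.

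As in~\cite{CFR}, a state is a {\em clusterization} if every agent shares her opinion with at least $k$ others, and a {\em consensus} if all opinions are equal.

\section{Analysis}\label{sect:analysis}

We first reduce convergence to one inequality. We then verify this inequality for small groups and for $k=1$, and finally turn to vector opinions.

\subsection{Dynamical properties}

Define the {\em radius} of agent $i$ as
\[
r_i(x)=\max_{j\in N_i}|x_j-x_i|.
\]
A state is a clusterization exactly when all radii vanish. Being the $k$-th smallest of the distances $|x_j-x_i|$, $j\ne i$, the radius is a Lipschitz function of $x$. Along a solution, any Lipschitz function $W$ of the state is locally absolutely continuous, hence differentiable almost everywhere. We write $W(t)$ for $W(x(t))$.

\begin{lemma}\label{lem:criterion}
Let $x(t)$ be a solution of~\eqref{eq:model} and let $W\ge0$ be a Lipschitz function of the state such that
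\begin{equation}\label{eq:key}
\dot W\le-r_i\qquad\text{for all $i\in V$ and almost all $t$.}
\end{equation}
Then $x(t)$ converges to a clusterization $\bar x$, and $|x_i(t)-\bar x_i|\le kW(t)$.
\end{lemma}
\begin{proof}
Since $|\dot x_i|\le kr_i$, integrating~\eqref{eq:key} gives
\[
\int_t^\infty|\dot x_i|\le k\int_t^\infty r_i\le kW(t).
\]
Hence the limit $\bar x$ exists and satisfies the bound. The integrable function $r_i(t)$ tends to $r_i(\bar x)$, which must therefore be zero. \qed
\end{proof}

To differentiate maxima and minima, we only need the following {\em contact rule}. If $f\le g$, with equality at a time $t>0$ where both functions are differentiable, then $\dot f(t)=\dot g(t)$. Indeed, $g-f$ has a minimum at $t$.

\begin{proposition}[Small groups]\label{prop:small}
If $n\le2k+2$, then every solution of~\eqref{eq:model} converges to a clusterization. If $n\le 2k+1$, then the limit is a consensus and the convergence is exponential.
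\end{proposition}
\begin{proof}
Let $W=\max_i x_i-\min_i x_i$. Fix $t>0$ at which~\eqref{eq:model} holds and $W$ is differentiable, and let $\ell$ and $u$ be agents with the lowest and the highest opinion at that time. All terms of $\dot x_\ell$ are nonnegative and all terms of $\dot x_u$ are nonpositive. The contact rule, applied to $x_u-x_\ell\le W$, thus gives
\[
\dot W=\dot x_u-\dot x_\ell\le-(r_u+r_\ell).
\]
Each of the intervals $[x_\ell,x_\ell+r_\ell]$ and $[x_u-r_u,x_u]$ contains at least $k+1$ agents. If they intersect, then $r_i\le W\le r_u+r_\ell$ for all $i$. If they do not, then $n=2k+2$ and every agent lies in one of them, so that $r_i\le\max\{r_u,r_\ell\}$. In both cases~\eqref{eq:key} holds and Lemma~\ref{lem:criterion} applies. When $n\le2k+1$, only the first case occurs: hence $\dot W\le-W$ and $W(t)\le e^{-t}W(0)$. \qed
\end{proof}

\subsection{Special case $k=1$}

Let $c(i)$ denote the only neighbor of $i$. Then $\dot x_i=x_{c(i)}-x_i$, and the speed of each agent equals her radius:
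\[
|\dot x_i|=r_i=\min_{j\ne i}|x_j-x_i|.
\]

\begin{proposition}[One neighbor]\label{prop:one}
If $k=1$, then every solution of~\eqref{eq:model} converges to a clusterization.
\end{proposition}
\begin{proof}
We verify~\eqref{eq:key} for $W=\sum_i r_i$. Fix $t>0$ at which~\eqref{eq:model} holds and all radii are differentiable. If $j=c(i)$ at that time, then
\begin{equation}\label{eq:radius}
\dot r_i=\sgn(\dot x_i)\,(\dot x_j-\dot x_i)\le0 ,
\end{equation}
where $\sgn 0=0$. The equality is the contact rule, applied to $r_i\le|x_j-x_i|$ if $r_i(t)>0$ and to $0\le r_i$ otherwise. The inequality holds because $|\dot x_j|=r_j\le|x_i-x_j|=|\dot x_i|$.

Suppose that $\dot x_i>0$. Follow the path $i_0=i$, $i_{p+1}=c(i_p)$ up to the first agent $i_m$ with $\dot x_{i_m}\le0$. Opinions strictly increase along the way, so no agent is repeated and $i_m$ exists. By~\eqref{eq:radius},
\[
\dot W\le\sum_{p=0}^{m-1}\dot r_{i_p}
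=\sum_{p=0}^{m-1}(\dot x_{i_{p+1}}-\dot x_{i_p})
=\dot x_{i_m}-\dot x_i\le-r_i .
\]
The case $\dot x_i<0$ is symmetric, and if $\dot x_i=0$ then $\dot W\le0=-r_i$. Lemma~\ref{lem:criterion} concludes the proof. \qed
\end{proof}

The proof of the convergence results of~\cite{CFR} is now complete. For $k=1$ it also provides a rate: averaging~\eqref{eq:key} over $i$ gives $\dot W\le-W/n$, so that
\[
|x_i(t)-\bar x_i|\le W(t)\le e^{-t/n}\,W(0).
\]

\subsection{One neighbor and vector opinions}

The telescoping sum also covers the more general setting of~\cite[Theorem~2(iii)]{CFPR}. Let $k=1$ and let the opinions belong to $\real^d$, with neighbors and radii defined by any norm $\|\cdot\|$. Consider
\begin{equation}\label{eq:vector}
\dot x_i=a(r_i)\,(x_{c(i)}-x_i),\qquad i\in V,
\end{equation}
where $a:[0,\infty)\to[0,\infty)$ is nondecreasing and $a(r)>0$ for $r>0$. This time the path stops at a pair of mutual neighbors. That such a pair is always reached is known~\cite{CFPR,CFR}; we include the short verification.

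\begin{proposition}[Vector opinions]\label{prop:vector}
Every solution of~\eqref{eq:vector} converges to a clusterization, and each agent travels a total distance of at most $\sum_j r_j(0)$.
\end{proposition}
\begin{proof}
Let $W=\sum_i r_i$ and let $s_i=a(r_i)r_i$ be the speed of agent $i$. Fix $t>0$ at which~\eqref{eq:vector} holds and all radii are differentiable. For $j=c(i)$ and $h\to0^+$,
\[
r_i(t+h)\le\big\|(1-h\,a(r_i))(x_j-x_i)+h\,\dot x_j\big\|+o(h),
\]
where the right-hand side is evaluated at $t$. By the triangle inequality and $r_j\le r_i$, we get $\dot r_i\le s_j-s_i\le0$. If moreover $c(j)=i$, then $\dot x_j=-\dot x_i$ and the same formula gives $\dot r_i\le-2s_i$.

If instead $c(j)\ne i$, then either $r_j<r_i$, or $r_j=r_i$ and $c(j)<i$ by the tie-breaking rule. In both cases $(r_j,\,j+c(j))$ is lexicographically smaller than $(r_i,\,i+c(i))$. Therefore the path $i_0=i$, $i_{p+1}=c(i_p)$ reaches, without repetitions, a first agent $i_m$ with $c(c(i_m))=i_m$. Summing along it,
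\[
\dot W\le\sum_{p=0}^{m}\dot r_{i_p}\le(s_{i_m}-s_i)-2s_{i_m}\le-s_i .
\]
Thus $\int_0^\infty s_i\le W(0)$ for all $i$, and $x(t)$ has a limit $\bar x$. If $r_i(\bar x)>\rho>0$, then eventually $s_i\ge a(\rho)\rho>0$, which contradicts integrability. Hence all radii vanish at $\bar x$. \qed
\end{proof}

\section{Conclusion}\label{sect:conclusion}

When $k=1$ or $n\le2k+2$, the convergence of~\eqref{eq:model} follows from inequality~\eqref{eq:key}, which can be checked at each instant without knowing whether or how the neighborhoods change.

Some restriction on $k$ and $n$ is necessary for clustering. An example from~\cite{CFR} has $k=2$ and $n=7$: the state $(0,1,0,1,0,1,\frac12)$ is an equilibrium but not a clusterization. Hence the bound $2k+2$ in Proposition~\ref{prop:small} cannot be replaced by $2k+3$ in general. The bound $2k+1$ for consensus is sharp for every $k$, as two clusters of size $k+1$ show. The notion of solution also matters, since Krasovsky solutions may fail to cluster even for $k=1$~\cite{CFPR}. Finally, we do not decide whether the solutions of~\eqref{eq:model} converge, possibly not to a clusterization, for all $k$ and $n$.

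\end{document}
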